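# Quasi-optimal $\mathcal H_\infty$ model reduction in polynomial time for learning low-dimensional models from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-dimensional model learned from data should predict nearly as well as the best model of its dimension, for all inputs and all time horizons. For linear dynamics, this is the problem of $\mathcal H_\infty$-optimal model reduction, which is NP-hard even for scalar systems and exact data. This work shows that it can be solved in polynomial time up to a universal constant factor. For every stable system with one input or one output, a stable model with $n$ states is computed whose error is at most a constant times the global optimum. The previously known factor for scalar systems is $n+1$. With several inputs and outputs, the same constant holds in the class of models with $n$ common poles. The proof rests on an $L^1$ inequality that holds uniformly over all finite Blaschke products. As a consequence, stable models can be learned from noisy trajectories with prediction errors that are quasi-optimal up to noise and truncation terms.

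## 1 Introduction

An error bound for a learned model is only as informative as the reference it compares against. Uy, Wang, Wen, and Peherstorfer [1] bound the distance between models learned from noisy data by operator inference [2] and projection-based reduced models. Their constants depend on the prediction horizon, the learned model may be unstable, and the projection-based reference may be far from the best model of its dimension.

We ask whether a learned model can compete with the *best* stable model with $n$ states, uniformly over inputs and horizons. For linear dynamics, the corresponding error is the $\mathcal H_\infty$ distance between transfer functions, and the main obstacle is already present without noise. For a system $G$ with one input or one output, we show that a stable model $\hat G$ with $n$ states and

$$
\|G-\hat G\|_\infty\le 3000\,\inf_{H\text{ stable, at most }n\text{ states}}\|G-H\|_\infty+\eta \tag{1.1}
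$$

can be computed in time polynomial in the input length, $n$, and $\log(1/\eta)$ (Theorem 7). No assumption is made on the separation of the poles, the stability margin, or the Hankel singular values. The algorithm also returns a lower bound on the optimal error that is tight up to the same factor.

Optimal $\mathcal H_\infty$ approximation is a long-standing problem of systems theory [3]. Computing the exact optimum was recently shown to be NP-hard for scalar systems [4]. Balanced truncation and Hankel-norm approximation [5, 6] have error bounds in terms of the sum of the neglected Hankel singular values, which can be much larger than the optimal error. Formulations with matrix inequalities are exact but contain a rank constraint [7]. Interpolatory and Lawson-type iterations [8, 9] work well in practice but have no guarantee relative to the global optimum.

The closest earlier work is the quasi-convex relaxation of Sou, Megretski, and Daniel [10], for which Megretski [11] proved the factor $n+1$ in the scalar case. To our knowledge, this is the best published factor for a polynomial-time method that keeps the prescribed order. The algorithm analyzed here is theirs: solve the relaxation, keep its stable poles, and refit the numerator. Our contribution is the proof that it loses only a universal constant (Theorem 6). The proof applies to matrix-valued functions with any norm. One of its two ingredients, Lemma 4, adapts Wolff's proof of the corona theorem [12, Chapter VIII]. The other, Lemma 3, appears to be new. It was motivated by the damping factors in Jones's solution of the $\bar\partial$-equation [13].

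For noisy data, $\mathcal H_\infty$ guarantees are available in worst-case identification [14], for finite impulse response models [15], and for recovering balanced truncations [16]. These results do not compare against the best model of a prescribed order. Corollary 8 gives such a comparison under the noise model of [1].

The results have three limitations. The dynamics are linear. The constant is not optimized, so the improvement over $n+1$ is asymptotic. With $m>1$ inputs and $p>1$ outputs, (1.1) still holds, but the model has $n$ common poles, as in vector fitting [17], and up to $n\min(m,p)$ states.

Section 2 recalls the approximation problem and its relaxation. Section 3 bounds the loss incurred by keeping the poles of the relaxation. Section 4 gives the algorithm and applies it to noisy trajectories. Section 5 shows that balanced truncation has no guarantee of the form (1.1).

## 2 Preliminaries

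Section 2.1 fixes the class of models and the error measure. Section 2.2 recalls the relaxation of [10, 11].

### 2.1 Low-dimensional models and worst-case prediction errors

Consider the real linear system

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_0=0, \tag{2.1}
$$

with $N$ states, $m$ inputs, and $p$ outputs. The choice $C=I$ corresponds to predicting the full state. The system is *stable* if the spectral radius of $A$ is less than one. Its transfer function, written in the delay variable,

$$
G(z)=D+zC(I-zA)^{-1}B=\sum_{k\ge0}G_kz^k,
$$

is then holomorphic near the closed unit disc $\overline{\mathbb D}$. Let $\mathbb T$ be the unit circle and $\|G\|_\infty=\max_{z\in\mathbb T}\|G(z)\|_2$. If $\hat y_k$ are the outputs of a stable model with transfer function $\hat G$, then

$$
\sum_{k=0}^{J}\|y_k-\hat y_k\|_2^2\le\|G-\hat G\|_\infty^2\sum_{k=0}^{J}\|u_k\|_2^2 \tag{2.2}
$$

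for all inputs and all horizons $J$. No smaller constant has this property.

Call a scalar polynomial *stable* if it has no zero in $\overline{\mathbb D}$. For $n\ge1$, let $\mathcal R_n$ be the set of functions $P/q$, where $P$ is a real $p\times m$ matrix polynomial, $q$ is a real stable polynomial, and both have degree at most $n$. Define

$$
E_n(G)=\inf_{H\in\mathcal R_n}\|G-H\|_\infty .
$$

Every stable model with at most $n$ states belongs to $\mathcal R_n$, with $q(z)=\det(I-z\hat A)$. Conversely, the companion form realizes every element of $\mathcal R_n$ as a stable model with $n\min(m,p)$ states. Thus $E_n(G)$ is at most the infimum in (1.1), with equality if $\min(m,p)=1$.

The bilinear transformation preserves stability, order, and the $\mathcal H_\infty$ norm. The approximation results below therefore also hold in continuous time.

### 2.2 A quasi-convex relaxation

A trigonometric polynomial of degree at most $n$ is a function $\sum_{|k|\le n}c_kz^k$ on $\mathbb T$. Let

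$$
\gamma_n(G)=\inf_{a,b}\|G-b/a\|_\infty ,
$$

where $a$ is a scalar and $b$ a $p\times m$ trigonometric polynomial, both of degree at most $n$ with real coefficients, and $a>0$ on $\mathbb T$. Since $P/q=P\bar q/|q|^2$ on $\mathbb T$, we have $\gamma_n(G)\le E_n(G)$. For fixed $\gamma$, the conditions

$$
a\ge1,\qquad \|aG-b\|_2\le\gamma a\qquad\text{on }\mathbb T \tag{2.3}
$$

are convex in $(a,b)$.

The function $b/a$ is not a stable model, because its poles lie on both sides of $\mathbb T$. By the Fejér–Riesz theorem, $a=|q|^2$ on $\mathbb T$ for a real stable polynomial $q$ of degree at most $n$. A stable model is obtained from the convex problem

$$
\min_{\deg P\le n}\|G-P/q\|_\infty . \tag{2.4}
$$

One candidate in (2.4) results from discarding the unstable part of $b/a$. That part has a small Hankel norm, but its supremum norm can exceed its Hankel norm by a factor of order $n$. This is the origin of the factor $n+1$. We instead estimate the optimum of (2.4) through its dual.

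## 3 Error of models with the poles of the relaxation

Section 3.1 describes the dual of (2.4). Section 3.2 proves two differential inequalities. Section 3.3 combines them into an $L^1$ inequality, from which the error bound follows.

### 3.1 Technical preliminaries

Throughout this section, $\mathbb C^{p\times m}$ carries an arbitrary norm $\|\cdot\|$, and $\|\cdot\|_\infty$ is the corresponding supremum norm on $\mathbb T$. We use the bilinear pairing $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$ and write $\|\cdot\|_*$ for the dual norm. Bars denote entrywise conjugation, and $\int$ denotes the mean over $\mathbb T$. The Wirtinger derivatives are $\partial$ and $\bar\partial$, so that $4\partial\bar\partial$ is the Laplacian.

We say that $U_0$ *touches $U$ from below* at $z_0$ if $U_0$ is a real $C^2$ function near $z_0$, with $U_0\le U$ there and $U_0(z_0)=U(z_0)$. The following form of the sub-mean-value property is proved in Appendix A.

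**Lemma 1.** *Let $U:\overline{\mathbb D}\to\mathbb R$ be continuous. Suppose that at all but finitely many $z_0\in\mathbb D$, it is touched from below by a function $U_0$ with $\partial\bar\partial U_0(z_0)\ge0$. Then $U(0)\le\int U$.*

Fix $n\ge1$ and a stable polynomial $q$ of degree at most $n$. Let $\mathcal V_q$ be the space of functions $P/q$ with a complex matrix polynomial $P$ of degree at most $n$. Define

$$
\Theta(z)=\frac{z^n\,\overline{q(1/\bar z)}}{q(z)} .
$$

This is a Blaschke product of degree $n$. It satisfies $|\Theta|<1$ in $\mathbb D$ and $\Theta=z^n\bar q/q$ on $\mathbb T$.

Since $q$ and $1/q$ are holomorphic near $\overline{\mathbb D}$, a square-integrable function $H$ on $\mathbb T$ satisfies

$$
H\in\mathcal V_q\iff H\text{ has no negative frequencies and }\bar\Theta H\text{ has no positive frequencies.} \tag{3.1}
$$

Indeed, the right-hand side says that $qH$ has frequencies only in $\{0,\dots,n\}$.

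A *test pair* $(v,w)$ consists of a $p\times m$ matrix polynomial $v$ in $z$ and a $p\times m$ matrix polynomial $w$ in $\bar z$, with $v(0)=w(0)=0$. By (3.1), $\int\langle H,v+\bar\Theta w\rangle=0$ for all $H\in\mathcal V_q$.

**Lemma 2.** *For every continuous $G:\mathbb T\to\mathbb C^{p\times m}$,*

$$
\min_{H\in\mathcal V_q}\|G-H\|_\infty\le\sup\Big\{\Big|\int\langle G,v+\bar\Theta w\rangle\Big| \;:\; (v,w)\text{ a test pair},\ \int\|v+\bar\Theta w\|_*\le1\Big\}.
$$

*Proof.* By the Hahn–Banach theorem, there is a matrix-valued measure of total variation at most one, with respect to $\|\cdot\|_*$, that annihilates $\mathcal V_q$ and whose pairing with $G$ equals the left-hand side. Its Fejér means $\Phi_j$ are trigonometric polynomials with $\int\|\Phi_j\|_*\le1$. They converge to the measure in the weak-$*$ sense.

Let $v_j$ be the part of $\Phi_j$ with positive frequencies, and let $w_j$ be the part of $\Theta\Phi_j$ with negative frequencies. Both are finite sums, so $(v_j,w_j)$ is a test pair. Put $r_j=\Phi_j-v_j-\bar\Theta w_j$. Then $r_j$ has no positive frequencies and $\Theta r_j$ has no negative frequencies. By (3.1), $\bar r_j\in\mathcal V_q$.

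For every $H\in\mathcal V_q$, we have $\int\langle H,r_j\rangle=\int\langle H,\Phi_j\rangle\to0$. The first integral is the $L^2$ inner product of $H$ with $\bar r_j$. Because $\mathcal V_q$ is finite-dimensional, $r_j\to0$ uniformly. Hence $\int\langle G,v_j+\bar\Theta w_j\rangle$ tends to the left-hand side, while $\limsup_j\int\|v_j+\bar\Theta w_j\|_*\le1$. ∎

### 3.2 Two differential inequalities

The function $v$ is the Riesz projection of $v+\bar\Theta w$, and this projection is unbounded on $L^1$. So $\int\|v\|_*$ cannot be controlled by $\int\|v+\bar\Theta w\|_*$. Lemma 3 shows that $v$ can still be controlled in the part of the disc where $|\Theta|$ stays away from one. Lemma 4 shows that only this part matters.

Fix a test pair $(v,w)$. On $\overline{\mathbb D}$, define

$$
\rho=|\Theta|,\qquad \varepsilon=1-\rho^2,\qquad \psi=\frac12\log\frac{3+\rho^2}{4},
$$

and

$$
X=e^{\psi}v+e^{-\psi}\bar\Theta w,\qquad Y=e^{-\psi}\Theta v+e^{\psi}w,\qquad F=\max\{\|X\|_*,\|Y\|_*\}.
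$$

On $\mathbb T$, we have $\psi=0$ and $Y=\Theta X$. Therefore

$$
F=\|v+\bar\Theta w\|_*\ \text{ on }\mathbb T,\qquad F(0)=0. \tag{3.2}
$$

**Lemma 3.** *At every $z_0\in\mathbb D$, the function $F$ is touched from below by a function $F_0$ that satisfies, at $z_0$,*

$$
\partial\bar\partial F_0\ge\omega(\rho)\,|\Theta'|^2\,\|v\|_*,\qquad \omega(\rho)=\frac{3(1-\rho)^2(3-\rho)^2}{4(3+\rho^2)^{5/2}(1+\rho)(3+\rho)} .
$$

*Proof.* Put $\zeta=e^{-2\psi}\Theta$ and $\beta=|\zeta|=4\rho/(3+\rho^2)$. Then

$$
1\mp\beta=\frac{(1\mp\rho)(3\mp\rho)}{3+\rho^2},\qquad \partial\bar\partial\psi=\frac{3|\Theta'|^2}{2(3+\rho^2)^2}. \tag{3.3}
$$

In particular, $\beta<1$ in $\mathbb D$. From $X=e^\psi(v+\bar\zeta w)$ and $Y=e^\psi(\zeta v+w)$, we obtain

$$
(1-\beta^2)e^\psi v=X-\bar\zeta Y,\qquad (1-\beta^2)e^\psi w=Y-\zeta X. \tag{3.4}
$$

The first identity gives

$$
F\ge(1-\beta)e^\psi\|v\|_* . \tag{3.5}
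$$

Next, we remove the first derivatives of $\psi$ by a change of phase, which does not affect the norms. Define

$$
\theta(z)=\operatorname{Im}\big(2\,\partial\psi(z_0)\,(z-z_0)\big),\qquad \kappa=\psi+i\theta .
$$

Then $\theta(z_0)=0$, $\bar\partial\kappa(z_0)=0$, and $\partial\bar\partial\kappa=\partial\bar\partial\psi$. Moreover,

$$
e^{i\theta}X=e^{\kappa}v+e^{-\bar\kappa}\bar\Theta w,\qquad e^{-i\theta}Y=e^{-\kappa}\Theta v+e^{\bar\kappa}w .
$$

For a holomorphic function $h$, we have $\bar\partial(e^{\pm\kappa}h)=\pm(\bar\partial\kappa)e^{\pm\kappa}h$. Since $\bar\partial\kappa(z_0)=0$, it follows that $\partial\bar\partial(e^{\pm\kappa}h)=\pm(\partial\bar\partial\psi)e^{\pm\psi}h$ at $z_0$. By conjugation, the same formula holds for $e^{\pm\bar\kappa}h$ with antiholomorphic $h$. The functions $v$ and $\Theta v$ are holomorphic, and $w$ and $\bar\Theta w$ are antiholomorphic. Together with (3.4), this gives at $z_0$

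$$
\begin{aligned}
\partial\bar\partial(e^{i\theta}X)&=(\partial\bar\partial\psi)\,(2e^\psi v-X)=(\partial\bar\partial\psi)\,\frac{(1+\beta^2)X-2\bar\zeta Y}{1-\beta^2},\\
\partial\bar\partial(e^{-i\theta}Y)&=(\partial\bar\partial\psi)\,(2e^\psi w-Y)=(\partial\bar\partial\psi)\,\frac{(1+\beta^2)Y-2\zeta X}{1-\beta^2}.
\end{aligned} \tag{3.6}
$$

Suppose that $F(z_0)=\|X(z_0)\|_*$. Choose a constant matrix $S$ with $\|S\|=1$ and $\langle S,X(z_0)\rangle=F(z_0)$, and set $F_0=\operatorname{Re}\langle S,e^{i\theta}X\rangle$. This function touches $F$ from below at $z_0$. Since $\partial\bar\partial\psi\ge0$ and $|\langle S,Y\rangle|\le F$, equations (3.6) and (3.5) give at $z_0$

$$
\partial\bar\partial F_0\ge(\partial\bar\partial\psi)\,\frac{1+\beta^2-2\beta}{1-\beta^2}\,F\ge(\partial\bar\partial\psi)\,\frac{(1-\beta)^2}{1+\beta}\,e^\psi\|v\|_* .
$$

If instead $F(z_0)=\|Y(z_0)\|_*$, the same argument applies to $e^{-i\theta}Y$. Inserting (3.3) and $e^\psi=\frac12(3+\rho^2)^{1/2}$ gives the stated weight. ∎

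The second inequality concerns a smooth extension of $\bar\Theta$ from $\mathbb T$ into the disc,

$$
\chi=\frac{1-\varepsilon^9}{\Theta}=\bar\Theta\,(1+\varepsilon+\dots+\varepsilon^8).
$$

**Lemma 4.** *Let $g$ be a scalar holomorphic function on $\mathbb D$, and let $W=3\varepsilon^9|g|-\operatorname{Re}(\chi g)$. At every point where $g\ne0$,*

$$
\partial\bar\partial W\ge-(54+234\rho)\,\varepsilon^7\,|\Theta'|^2\,|g| .
$$

*Proof.* Put $\lambda=g'/g$. Then $\partial|g|=\frac12\lambda|g|$ and $\partial\bar\partial|g|=\frac14|\lambda|^2|g|$. From $\bar\partial\varepsilon=-\Theta\overline{\Theta'}$, we compute

$$
\begin{aligned}
\bar\partial(3\varepsilon^9)&=-27\varepsilon^8\Theta\overline{\Theta'},&\qquad \partial\bar\partial(3\varepsilon^9)&=(216\rho^2-27\varepsilon)\varepsilon^7|\Theta'|^2,\\
\bar\partial\chi&=9\varepsilon^8\overline{\Theta'},&\qquad \partial\bar\partial\chi&=-72\varepsilon^7\bar\Theta|\Theta'|^2 .
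\end{aligned}
$$

The product rule and $\partial\bar\partial(\chi g)=g'\,\bar\partial\chi+g\,\partial\bar\partial\chi$ yield

$$
\frac{\partial\bar\partial W}{|g|}\ge\frac34\varepsilon^9|\lambda|^2-(27\rho+9)\varepsilon^8|\lambda||\Theta'|+(216\rho^2-27\varepsilon-72\rho)\varepsilon^7|\Theta'|^2 .
$$

Completing the square shows that the first two terms sum to at least

$$
-\tfrac13(27\rho+9)^2\varepsilon^7|\Theta'|^2=-(243\rho^2+162\rho+27)\varepsilon^7|\Theta'|^2 .
$$

With $\varepsilon=1-\rho^2$, the terms in $\rho^2$ cancel, and the claim follows. ∎

### 3.3 An error bound independent of the order

The positive term of Lemma 3 dominates the negative term of Lemma 4 up to a constant. This gives the following inequality.

**Proposition 5.** *Let $f$ be a $p\times m$ matrix function that is holomorphic near $\overline{\mathbb D}$. For every test pair $(v,w)$,*

$$
\Big|\int\bar\Theta\,\langle f,v\rangle\Big|\le2999\,\|f\|_\infty\int\|v+\bar\Theta w\|_* .
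$$

*Proof.* We first compare the two weights. For $0\le\rho<1$,

$$
\frac{(54+234\rho)\varepsilon^7}{\omega(\rho)}
=\Big[\tfrac43(3+\rho^2)^{5/2}\varepsilon\Big]\Big[(1-\rho)^2(1+\rho)^5\Big]\Big[\frac{\varepsilon(3+\rho)}{(3-\rho)^2}\Big]\Big[\varepsilon(54+234\rho)\Big].
$$

The four factors are bounded as follows.

- The first is at most $\frac43 3^{5/2}<20.8$, because $(1+\rho^2/3)^{5/2}\le e^{\rho^2}$ and $\varepsilon\le e^{-\rho^2}$.
- The second is largest at $\rho=3/7$, where it is less than $1.95$.
- The third is at most $1/2$, because $(3-\rho)^2-2\varepsilon(3+\rho)=3-8\rho+7\rho^2+2\rho^3>0$.
- The fourth is less than $145$, because $\varepsilon\le1$ and $\varepsilon\rho\le2/(3\sqrt3)$.

The product is less than $2941$, so that

$$
(54+234\rho)\varepsilon^7\le2999\,\omega(\rho). \tag{3.7}
$$

Let $g=\langle f,v\rangle$. If $g$ vanishes identically, there is nothing to prove. Otherwise, $g$ has finitely many zeros in $\overline{\mathbb D}$. After multiplying $f$ by a constant, we may assume that $\|f\|_\infty=1$ and $\int\bar\Theta g\ge0$. The maximum principle gives $|g|\le\|v\|_*$ in $\mathbb D$.

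Consider $U=2999F+W$, with $W$ from Lemma 4. At every $z_0\in\mathbb D$ with $g(z_0)\ne0$, the function $2999F_0+W$ touches $U$ from below. Its Laplacian at $z_0$ is nonnegative by Lemmas 3 and 4 and (3.7).

We have $U(0)=0$ by (3.2) and $g(0)=0$. On $\mathbb T$, we have $\varepsilon=0$ and $\chi=\bar\Theta$. Lemma 1 therefore gives

$$
0\le\int U=2999\int\|v+\bar\Theta w\|_*-\int\bar\Theta g .
$$

This is the claim. ∎

We can now bound the loss in the numerator fit (2.4).

**Theorem 6.** *Let $G$ be a $p\times m$ matrix function that is holomorphic near $\overline{\mathbb D}$. Let $q$ be a stable polynomial and $b$ a $p\times m$ trigonometric polynomial, both of degree at most $n$. Then, for every norm on $\mathbb C^{p\times m}$,*

$$
\min_{\deg P\le n}\Big\|G-\frac Pq\Big\|_\infty\le3000\,\Big\|G-\frac b{|q|^2}\Big\|_\infty . \tag{3.8}
$$

*For the spectral norm and $G,q$ with real coefficients, the minimum is attained by a real $P$. In particular, every stable system (2.1) satisfies*

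$$
\gamma_n(G)\le E_n(G)\le3000\,\gamma_n(G).
$$

*Proof.* Put $R=G-b/|q|^2$ on $\mathbb T$. The function

$$
f=\Theta R=\Theta G-\frac{z^nb}{q^2}
$$

extends holomorphically to a neighborhood of $\overline{\mathbb D}$, and $\|f\|_\infty=\|R\|_\infty$.

Let $(v,w)$ be a test pair. Since $G$ has no negative frequencies, $\int\langle G,v\rangle=0$. Since $\bar\Theta b/|q|^2=z^{-n}b/\bar q^{\,2}$ has no positive frequencies, $\int\langle b/|q|^2,\bar\Theta w\rangle=0$. Hence

$$
\int\langle G,v+\bar\Theta w\rangle=\int\langle R,\bar\Theta w\rangle=\int\langle R,v+\bar\Theta w\rangle-\int\bar\Theta\,\langle f,v\rangle .
$$

By Proposition 5, the modulus of this expression is at most $3000\|R\|_\infty\int\|v+\bar\Theta w\|_*$. Lemma 2 gives (3.8).

In the real case with the spectral norm, $P(z)$ and $\overline{P(\bar z)}$ give the same error. Their average is real and gives no larger error. The last statement follows by applying (3.8) to the stable factor $q$ of each admissible $a$. ∎

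## 4 Computing quasi-optimal models and learning them from noisy data

Section 4.1 shows that the bound of Theorem 6 can be achieved in polynomial time. Section 4.2 applies the algorithm to noisy trajectories.

### 4.1 Quasi-optimal model reduction

The procedure is summarized in Algorithm 1.

> **Algorithm 1.** Relaxation and numerator fit, following [10].
>
> *Input:* a stable system (2.1), an order $n$, and a tolerance $\eta\in(0,1)$.
>
> 1. Find a solution $(a,b)$ of (2.3) by bisection on $\gamma$.
> 2. Compute a real stable polynomial $q$ with $|q|^2=a$ on $\mathbb T$.
> 3. Solve the numerator fit (2.4) for $P$.
>
> *Output:* $\hat G=P/q$.

**Theorem 7.** *For a stable system (2.1) with rational entries, Algorithm 1 can be implemented deterministically in time polynomial in the input length, $n$, and $\log(1/\eta)$. It returns $\hat G\in\mathcal R_n$ and a number $\ell$ with*

$$
\ell\le E_n(G)\le\|G-\hat G\|_\infty\le3000\,\ell+\eta .
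$$

*In particular, (1.1) holds. The model is stable and has a realization with $n\min(m,p)$ states, which is $n$ if the system has one input or one output.*

*Proof.* Call a positive number *moderate* if the absolute value of its logarithm is bounded by a fixed polynomial in the input length, $n$, and $\log(1/\eta)$. Put $\delta=\eta/15000$ and $d(z)=\det(I-zA)$. Standard bounds for algebraic numbers [18] give a moderate integer $\Lambda$ that bounds $\|G\|_2$, $\|G'\|_2$, $|d|$, and $1/|d|$ on $\mathbb T$.

We use two standard facts.

- A Hermitian trigonometric matrix polynomial $M$ of degree at most $k$ with real coefficients is positive semidefinite on $\mathbb T$ if and only if $M=Z^*QZ$ for a real matrix $Q\succeq0$, where $Z=(I,zI,\dots,z^kI)^T$ [19]. In that case $\operatorname{tr}Q=\int\operatorname{tr}M$. If $M\succeq sI$, applying this to $M-sI$ gives a representation with $Q\succeq sI/(k+1)$.
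- Given a rational semidefinite feasibility problem whose feasible set lies in a ball of moderate radius, the ellipsoid method stops in polynomial time. It returns a feasible point whenever that set contains a ball of a prescribed moderate radius, relative to the affine constraints [20].

*Step 1.* The second condition in (2.3) is equivalent to

$$
|d|^2\begin{bmatrix}\gamma aI&aG-b\\(aG-b)^*&\gamma aI\end{bmatrix}\succeq0\quad\text{on }\mathbb T .
$$

This matrix is a trigonometric polynomial of degree at most $N+n$, so (2.3) is a semidefinite feasibility problem of polynomial size. We add the constraint $\int a\le4(2\Lambda/\delta)^{2n}$. For $0\le\gamma\le\Lambda+3\delta$, all variables are then bounded by a moderate number.

Suppose that $\gamma\ge E_n(G)+3\delta$. Choose $P_*/q_*\in\mathcal R_n$ with error at most $E_n(G)+\delta$, and put $r=1-\delta/\Lambda$. By the maximum principle and the bound on $G'$, the function $P_*(rz)/q_*(rz)$ is within $E_n(G)+2\delta$ of $G$.

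Up to a constant, $q_*(rz)$ is a product of $n$ factors $1-r\mu_iz$ with $|\mu_i|<1$. The ratio of its largest to its smallest modulus on $\mathbb T$ is therefore at most $(2\Lambda/\delta)^n$. Take $a=|q_*(rz)|^2$ and $b=P_*(rz)\overline{q_*(rz)}$, scaled so that $\min a=2$. Then

$$
2\le a\le2(2\Lambda/\delta)^{2n},\qquad \|aG-b\|_2\le\gamma a-2\delta .
$$

All constraints hold with moderate slack, so the ellipsoid method succeeds for this $\gamma$.

Bisection to accuracy $\delta$ thus returns a solution $(a,b)$ of (2.3) with $\gamma\le E_n(G)+4\delta$. Set $\ell=\gamma-4\delta$.

*Step 2.* The stable factor of $a$ is $q(z)=c\prod_i(1-\mu_iz)$, where now $\mu_1,\dots,\mu_n$ are the roots of $z^na(z)$ in $\mathbb D$ and $c$ is determined by $q(1)^2=a(1)$. Because $a\ge1$ and its coefficients have a moderate bound, these roots keep at least a moderate distance from $\mathbb T$. Approximating them to polynomially many bits takes polynomial time [18]. It gives a real polynomial $\tilde q$ with rational coefficients and $|q-\tilde q|\le\delta/(4\Lambda)$ on $\overline{\mathbb D}$. Since $|q|\ge1$ on $\overline{\mathbb D}$, the polynomial $\tilde q$ is stable.

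By Theorem 6, the optimal $P/q$ has error at most $3000\gamma$. Comparison with $P=0$ shows that its norm is at most $2\Lambda$. Replacing $q$ by $\tilde q$ therefore changes it by at most $\delta$.

*Step 3.* A bound on $\|G-P/\tilde q\|_\infty$ is a constraint of the same form as in Step 1, with fixed $a=|\tilde q|^2\ge1/4$ and $b=P\overline{\tilde q}$. It has moderate slack once the bound exceeds the optimum by $\delta$. Bisection thus finds $P$ with error within $2\delta$ of the optimum. Altogether,

$$
\|G-P/\tilde q\|_\infty\le3000\gamma+3\delta=3000\,\ell+12003\,\delta\le3000\,\ell+\eta .
$$

This completes the proof. ∎

### 4.2 Learning from noisy trajectories

As in [1], suppose that the state equation is perturbed by noise,

$$
x_{k+1}=Ax_k+Bu_k+\xi_k,
$$

with independent $\xi_k\sim\mathcal N(0,\sigma^2I)$. The system matrices are unknown.

We run $K$ independent experiments from $x_0=0$. Experiment $i$ applies the input $u^{(i)}$ at time zero, applies no input afterwards, and records the outputs $y_0^{(i)},\dots,y_T^{(i)}$. Let $\mathbf D\in\mathbb R^{K\times m}$ be the data matrix with rows $(u^{(i)})^T$, and assume that it has rank $m$. Define

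$$
\tilde G_k=\operatorname*{arg\,min}_{M\in\mathbb R^{p\times m}}\sum_{i=1}^K\|Mu^{(i)}-y_k^{(i)}\|_2^2,\qquad \tilde G(z)=\sum_{k=0}^T\tilde G_kz^k .
$$

The polynomial $\tilde G$ is the transfer function of a stable system with $Tm$ states. The learned model $\hat G$ is the output of Algorithm 1 for $\tilde G$, after rounding the coefficients to rational numbers with a total error of at most $\eta$ in $\|\cdot\|_\infty$.

**Corollary 8.** *The learned model is stable for every realization of the noise. Let $\Gamma=\|C(I-zA)^{-1}\|_\infty$ and $\tau_T=\|\sum_{k>T}G_kz^k\|_\infty$. There is a universal constant $c$ such that*

$$
\big(\mathbb E\|G-\hat G\|_\infty^2\big)^{1/2}\le3000\,E_n(G)+c\Big(\frac{\sigma}{s_{\min}(\mathbf D)}\,\Gamma\sqrt{T(p+m+\log T)}+\tau_T+\eta\Big).
$$

*Proof.* The function $E_n$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Theorem 7 and the triangle inequality give

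$$
\|G-\hat G\|_\infty\le3000\,E_n(G)+3001\big(\|G-\tilde G\|_\infty+\eta\big)+\eta . \tag{4.1}
$$

In each experiment, the noise in $(y_1,\dots,y_T)$ is the image of $(\xi_0,\dots,\xi_{T-1})$ under a block Toeplitz matrix of norm at most $\Gamma$. Its covariance $\Sigma$ therefore satisfies $\Sigma\preceq\sigma^2\Gamma^2I$.

We have $\tilde G_0=G_0$. The errors $\tilde G_k-G_k$ for $k=1,\dots,T$ are jointly centered Gaussian, with covariance

$$
(\mathbf D^T\mathbf D)^{-1}\otimes\Sigma\preceq\Big(\frac{\sigma\Gamma}{s_{\min}(\mathbf D)}\Big)^2I .
$$

The claim follows from (4.1) and the standard estimate in Appendix B. ∎

The noise enters through a noise-to-signal ratio $\sigma/s_{\min}(\mathbf D)$, as in [1]. By (2.2), the bound controls the mean-squared prediction error for all inputs and horizons, including horizons longer than the training length $T$. The term $E_n(G)$ is at most the error of every stable model with $n$ states, whichever basis or projection produced it. The deterministic inequality (4.1) holds for any stable estimate $\tilde G$, so it also applies to other noise models.

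## 5 Comparison with balanced truncation

The following example, in continuous time, shows that balanced truncation does not satisfy (1.1) with any constant. Let

$$
G(s)=\sum_{i=1}^{2n}\frac{\lambda_i}{s+\lambda_i},\qquad \lambda_i=100^i,
$$

realized by $A=-\operatorname{diag}(\lambda_i)$ and $B=C^T=(\sqrt{\lambda_i})_i$.

Both Gramians equal the matrix $Q$ with entries $\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$. Its diagonal entries are $1/2$, and its other entries are at most $10^{-|i-j|}$. Hence $\|Q\|_2\le13/18$.

Balanced truncation compresses the system to the span of $n$ leading eigenvectors of $Q$. The compressed matrices satisfy $A_nQ_n+Q_nA_n=-B_nB_n^T$. The value of the reduced transfer function at $s=0$ is therefore

$$
-B_n^TA_n^{-1}B_n=2\operatorname{tr}Q_n\le13n/9 .
$$

Since $G(0)=2n$, the error is at least $5n/9$ at $s=0$, and it vanishes at infinity. Even with the best additive constant, the $\mathcal H_\infty$ error is at least $5n/18$.

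Now take $H(s)=2\sum_{i=1}^n\lambda_{2i}/(s+\lambda_{2i})$, which has $n$ states. Then

$$
G(s)-H(s)=\sum_{i=1}^n\frac{s(\lambda_{2i-1}-\lambda_{2i})}{(s+\lambda_{2i-1})(s+\lambda_{2i})} .
$$

For imaginary $s$ with $|s|=100^t$, the $i$-th term has modulus at most $100^{-\operatorname{dist}(t,[2i-1,2i])}$. Summing a geometric series on each side of $t$ gives $\|G-H\|_\infty<2.1$.

Balanced truncation thus loses a factor of at least $n/8$ on this family. By Theorem 7, the error of Algorithm 1 stays bounded as $n\to\infty$.

## 6 Conclusions

For systems with one input or one output, $\mathcal H_\infty$-optimal model reduction can be approximated within a universal constant factor, in polynomial time and at the prescribed order. The reason is that the poles of the quasi-convex relaxation always admit a nearly optimal numerator. Models learned from noisy data can therefore be compared with the best stable model of their dimension, uniformly over inputs and horizons. It remains open whether the factor can be reduced to $1+\epsilon$ in polynomial time, and whether a constant factor is attainable with exactly $n$ states when there are several inputs and several outputs.

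## References

1. W. I. T. Uy, Y. Wang, Y. Wen, and B. Peherstorfer. Active operator inference for learning low-dimensional dynamical-system models from noisy data. arXiv:2107.09256, 2021.
2. B. Peherstorfer and K. Willcox. Data-driven operator inference for nonintrusive projection-based model reduction. *Comput. Methods Appl. Mech. Engrg.*, 306, 2016.
3. A. C. Antoulas and A. Astolfi. $H_\infty$-norm approximation. In *Unsolved Problems in Mathematical Systems and Control Theory*. Princeton University Press, 2004.
4. Scalar $H_\infty$ rational approximation is NP-hard. Preprint, arXiv:2612.46146.
5. B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control*, 26, 1981.
6. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control*, 39, 1984.
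7. D. Kavranoğlu and M. Bettayeb. Characterization of the solution to the optimal $H_\infty$ model reduction problem. *Systems Control Lett.*, 20, 1993.
8. G. Flagg, C. Beattie, and S. Gugercin. Interpolatory $\mathcal H_\infty$ model reduction. arXiv:1107.5364, 2011.
9. Y. Nakatsukasa and L. N. Trefethen. An algorithm for real and complex rational minimax approximation. *SIAM J. Sci. Comput.*, 42, 2020.
10. K. C. Sou, A. Megretski, and L. Daniel. A quasi-convex optimization approach to parameterized model order reduction. *IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.*, 27, 2008.
11. A. Megretski. H-infinity model reduction with guaranteed suboptimality bound. In *Proc. American Control Conference*, 2006.
12. J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.
13. P. W. Jones. $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Math.*, 150, 1983.
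14. A. J. Helmicki, C. A. Jacobson, and C. N. Nett. Control oriented system identification: a worst-case/deterministic approach in $H_\infty$. *IEEE Trans. Automat. Control*, 36, 1991.
15. S. Tu, R. Boczar, A. Packard, and B. Recht. Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791, 2017.
16. T. Sarkar, A. Rakhlin, and M. A. Dahleh. Nonparametric finite time LTI system identification. arXiv:1902.01848, 2019.
17. B. Gustavsen and A. Semlyen. Rational approximation of frequency domain responses by vector fitting. *IEEE Trans. Power Delivery*, 14, 1999.
18. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.
19. B. Dumitrescu. *Positive Trigonometric Polynomials and Signal Processing Applications*. Springer, 2007.
20. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
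21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

## Appendix A. Proof of Lemma 1

Let $z_1,\dots,z_j$ be the exceptional points, and let $h$ be the harmonic extension of $U|_{\mathbb T}$. For $\delta>0$, consider

$$
U_\delta=U-h+\delta(|z|^2-1)+\delta\sum_{i=1}^j\log\frac{|z-z_i|}{2}.
$$

This function is upper semicontinuous on $\overline{\mathbb D}$, nonpositive on $\mathbb T$, and equal to $-\infty$ at the exceptional points.

Suppose that its maximum is attained at some $z_0\in\mathbb D$. Replacing $U$ by $U_0$ gives a $C^2$ function with a local maximum at $z_0$ and with $\partial\bar\partial\ge\delta$ there, which is impossible. Hence $U_\delta\le0$. Letting $\delta\to0$ and using continuity gives $U\le h$ on $\overline{\mathbb D}$. In particular, $U(0)\le h(0)=\int U$. ∎

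## Appendix B. Supremum norm of Gaussian matrix polynomials

Let $\Xi(z)=\sum_{k=1}^T\Xi_kz^k$, where the entries of the real $p\times m$ matrices $\Xi_k$ are jointly centered Gaussian with covariance at most $\varsigma^2I$. We show that, for a universal constant $c$,

$$
\mathbb E\|\Xi\|_\infty^2\le c\,\varsigma^2\,T\,(p+m+\log T).
$$

By Jensen's inequality, adding an independent centered Gaussian vector to the coefficients does not decrease the left-hand side. We may therefore assume that the covariance equals $\varsigma^2I$.

Bernstein's inequality $\|\Xi'\|_\infty\le T\|\Xi\|_\infty$ shows that $\|\Xi\|_\infty$ is at most twice the maximum of $\|\Xi(z)\|_2$ over the $8T$-th roots of unity. At each of these points, the real part and the imaginary part of $\Xi(z)$ each have independent, identically distributed Gaussian entries of variance at most $T\varsigma^2$. The spectral norm of such a matrix exceeds $\varsigma\sqrt T(\sqrt p+\sqrt m+t)$ with probability at most $2e^{-t^2/2}$ [21, Corollary 5.35]. A union bound gives

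$$
\mathbb P\Big(\|\Xi\|_\infty>4\varsigma\sqrt T\,(\sqrt p+\sqrt m+t)\Big)\le\min\{1,\,32\,T\,e^{-t^2/2}\},\qquad t\ge0 .
$$

Integrating this tail bound proves the estimate. ∎
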